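\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumitem, titlesec, hyperref}
\usepackage[margin=1in]{geometry}
\titlelabel{\thetitle.\quad}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2\right\rangle}
\newcommand{\sq}{s_{\mathrm{quad}}}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
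\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}
{\Large \textbf{Strictly Proper Contract Functions\\[2pt] Can Be Free of Randomized Arbitrage}}

\vspace{.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Neyman and Roughgarden (2022) gave a truthful way to pay forecasters under which no coalition has a joint misreport that raises its total reward under every outcome. We observe that this guarantee does not survive randomization. Any three experts who are not all certain of the same outcome have a lottery over misreports that raises their expected total reward under every outcome. We call this \emph{randomized arbitrage}, and we show that it can be prevented: for every number $m$ of experts and $n$ of outcomes, we construct a bounded, anonymous, strictly proper contract function that is free of it. The construction is discontinuous. In the other direction, for $m \ge n+2$, every anonymous, twice continuously differentiable contract function that penalizes misreports at least quadratically admits randomized arbitrage. This obstruction disappears if all reported probabilities are at least $\epsilon$. In that setting we give an explicit contract function that has these three properties, is free of randomized arbitrage, and matches the incentives of the quadratic scoring rule with rewards of size $O(m^2n/\epsilon^2)$.
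\end{abstract}

\section{Introduction}
A port authority (the \emph{principal}) asks several experts for the probability that the harbor will freeze this winter. It pays them according to their reports and to what happens, using a rule called a \emph{contract function}. The rule is \emph{strictly proper} if honesty is each expert's only way to maximize their expected reward. This says nothing about experts who act together. If each is paid by the quadratic scoring rule \cite{brier50}, then experts who disagree can all report their average belief and collect more in total, whether or not the harbor freezes. Chun and Shachter \cite{cs11} named this \emph{arbitrage} and asked whether it can be prevented. Neyman and Roughgarden \cite{nr22} showed that it can.

Their theorem concerns coalitions that choose one joint misreport. Consider what happens when the coalition has a coin. Three experts each believe that the chance of a freeze is 50\%. They are paid by the contract function of \cite{nr22} (Equation~\ref{eq:nr} below, with $\alpha=-1$), plus a flat fee of $4$. If they are honest, each receives $2$ under either outcome. Suppose instead that they all report 100\% on heads and 0\% on tails. Each receives $0$ if the common report proves right and $7$ if it proves wrong. So each expects $3.5$ if the harbor freezes, and $3.5$ if it does not. The principal pays more on average and receives pure noise.

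We call such a lottery \emph{randomized arbitrage}. As with ordinary arbitrage, one needs no opinion about the event to see that it is profitable. The only remaining risk is a coin with known odds, and the definition of properness already takes the experts to be risk neutral. They could also pass this risk to a risk-neutral insurer who knows nothing about harbors, after which their profit would be certain. A principal who is concerned about arbitrage therefore has the same reasons to be concerned about its randomized form.

We ask how far the guarantee of \cite{nr22} can be strengthened in this direction, and we prove three theorems. Throughout, there are $m\ge2$ experts and $n\ge2$ outcomes.

First, randomized arbitrage can always be prevented. For all $m$ and $n$, some anonymous, strictly proper contract function with rewards in $[0,1]$ is free of it (Theorem~\ref{thm:main}). For two outcomes we obtain more: a coalition that does anything other than permute its reports is strictly worse off under some outcome. By comparison, the contract function of \cite{nr22} lets a coalition conceal its disagreements at no cost by reporting its average. Our contract function is a limit of step functions and is discontinuous.

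Second, smooth formulas of the usual kind cannot achieve this. Call a contract function \emph{strongly proper} if a misreport costs an expert at least a constant times its squared distance from their belief. If $m\ge n+2$, then every anonymous, strongly proper, twice continuously differentiable contract function admits randomized arbitrage (Theorem~\ref{thm:smooth}). For a binary event, four experts suffice.

Third, this impossibility depends on the experts being allowed to report any distribution. If every reported probability must be at least $\epsilon$, then a short analytic formula is anonymous, strongly proper and free of randomized arbitrage (Theorem~\ref{thm:restricted}). Rewards of size $O(m^2n/\epsilon^2)$ make its incentives as strong as those of the quadratic scoring rule.

\section{Related Work}
The observation that experts can profit by pooling their reports goes back to French \cite{french85}. Chun and Shachter \cite{cs11} established it for a range of traditional, competitive and market scoring rules. Freeman et al.\ \cite{fppw20} gave a strictly proper arbitrage-free mechanism for reports bounded away from $0$ and $1$. We use the same kind of restriction in Section~\ref{sec:restricted}. As discussed in \cite{nr22}, their payments grow exponentially in $1/\epsilon$.

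The closest work to ours is that of Neyman and Roughgarden \cite{nr22}, who removed the restriction on reports. They make a coalition's total reward depend on its reports only through their sum. We reuse this idea twice, once for the number of reports above a threshold and once for a sum of transformed reports. Their Section~5 introduces a different strengthening, \emph{expected arbitrage}, in which the members evaluate a deterministic misreport using their own beliefs. Our opening example mixes the misreport used there with its mirror image, which removes the dependence on beliefs.

Edwards \cite{edwards24} proposes to counter expected arbitrage by having the \emph{principal} randomize, scoring each expert against a secretly chosen partner. This does not solve our problem. Averaged over the choice of partner, such a scheme is a self-financed competitive scoring rule, and for $m \ge 3$ it admits arbitrage \cite[Theorem~4]{cs11}. We know of no earlier treatment of randomization by the coalition in this model.

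We use several standard tools. The link between undominated strategies and best responses (Lemma~\ref{lem:support}) is classical; see Pearce \cite{pearce84}. Building proper scoring rules out of bets at thresholds follows Schervish \cite{schervish89}. The term ``strongly proper'' is from Agarwal \cite{agarwal14}.

\section{Preliminaries} \label{sec:prelims}
Let $\Delta_n \subseteq \RR^n$ be the probability simplex, with vertices $\delta_1,\dots,\delta_n$. Vector norms are Euclidean.

\paragraph{Contract functions}
A \emph{profile} is a tuple of reports $\bP=(\bp_1,\dots,\bp_m)\in(\Delta_n)^m$. A contract function $\Pi$ pays expert $i$ the real number $\Pi_i(\bP;j)$ under outcome $j$. We write $\Pi_i(\bP)\in\RR^n$ for the vector of these rewards. For a nonempty \emph{coalition} $C\subseteq[m]$, we put $\Pi_C=\sum_{i\in C}\Pi_i$.

The \emph{loss} of an expert who believes $\bp$ and reports $\bq$, when the others report $\bp_{-i}$, is
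\[\ip{\bp}{\Pi_i(\bp,\bp_{-i})-\Pi_i(\bq,\bp_{-i})}.\]
We call $\Pi$ \emph{strictly proper} if the loss is positive whenever $\bq\ne\bp$. We call it \emph{$\kappa$-strongly proper} if the loss is always at least $\kappa\norm{\bp-\bq}^2$, and \emph{strongly proper} if this holds for some $\kappa>0$. The quadratic scoring rule $\sq(\bp;j)=2p_j-\norm{\bp}^2$ has loss exactly $\norm{\bp-\bq}^2$. We call $\Pi$ \emph{anonymous} if $\Pi_i(\bP)=R(\bp_i;\bp_{-i})$ for a single function $R$ that is symmetric in its last $m-1$ arguments.

\paragraph{Randomized arbitrage}
A \emph{$C$-deviation} from $\bP$ is a profile that agrees with $\bP$ outside $C$. A \emph{lottery} for $C$ at $\bP$ is a random $C$-deviation $\bQ$, drawn independently of the outcome. Its \emph{gain} under outcome $j$ is $\EE[\Pi_C(\bQ;j)]-\Pi_C(\bP;j)$.

\begin{defin}
A contract function \emph{admits randomized arbitrage} if some coalition, at some profile, has a lottery whose gain is nonnegative under every outcome and positive under at least one. Otherwise it is \emph{free of randomized arbitrage}.
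\end{defin}

Allowing only deterministic $\bQ$ gives the notion of arbitrage used in \cite{nr22}. Our negative results use lotteries with finite support. Our positive results concern bounded Borel contract functions and cover all lotteries.

Say that a belief $\bb\in\Delta_n$ \emph{supports} $C$ at $\bP$ if
\[\ip{\bb}{\Pi_C(\bQ)}\le\ip{\bb}{\Pi_C(\bP)}\quad\text{for every $C$-deviation $\bQ$ from $\bP$.}\]
No expert needs to hold this belief. It serves only as a certificate.

\begin{lemma}\label{lem:support}
\begin{enumerate}[label=(\alph*)]
\item If no belief supports $C$ at $\bP$, then $C$ has a finitely supported lottery at $\bP$ whose gain is positive under every outcome.
\item Suppose that $\Pi$ is strictly proper, and that at every profile, every coalition of size at least two is supported by a belief with all coordinates positive. Then $\Pi$ is free of randomized arbitrage.
\end{enumerate}
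\end{lemma}

The standard proof is in the appendix.

The contract functions of \cite{nr22} are
\begin{equation}\label{eq:nr}
\Pi_i(\bP;j)=\sq(\bp_i;j)-(m-1)^2\sq(\overline{\bp}_{-i};j)+\alpha\,\overline{p}_{-i,j},
\end{equation}
where $\overline{\bp}_{-i}$ is the mean of the other experts' reports. They are anonymous and $1$-strongly proper, and they are arbitrage-free when $\alpha<0$ or $\alpha\ge2(m-1)^2n$. The example in the introduction generalizes as follows.

\begin{prop}\label{prop:attack}
Let $\Pi$ be given by Equation~\ref{eq:nr}, for any $\alpha$. A coalition $C$ of size $c$ with mean report $\overline{\bp}_C$ has a lottery whose gain under every outcome is $(c-2)c^2(1-\norm{\overline{\bp}_C}^2)$.
\end{prop}

\begin{proof}
Let $\bS$ be the sum of all reports and $\bS_C$ the sum of those in $C$. For a constant $\beta$,
\[\Pi_i(\bP;j)=\norm{\bS}^2-2\ip{\bS}{\bp_i}+2p_{i,j}+\beta(S_j-p_{i,j}).\]
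With the reports outside $C$ fixed, $\Pi_C(\bP;j)$ is therefore $(c-2)\norm{\bS_C}^2$ plus an affine function of $\bS_C$. Let the coalition draw $J\in[n]$ from $\overline{\bp}_C$ and unanimously report $\delta_J$. This preserves the mean of $\bS_C$ and changes $\norm{\bS_C}^2$ from $c^2\norm{\overline{\bp}_C}^2$ to $c^2$.
\end{proof}

This gain is positive whenever $c\ge3$ and the members are not all certain of the same outcome. So we ask: \textbf{Can a strictly proper contract function be free of randomized arbitrage?}

For $m=2$ the zero-sum contract function of \cite{nr22} (Equation~\ref{eq:nr} with $\alpha=0$) already is, since the pair's total reward is constant. The difficulty lies in handling coalitions of different sizes at once.

\section{A Strictly Proper Contract Function Free of Randomized Arbitrage}\label{sec:main}

\begin{theorem}\label{thm:main}
For all $m,n\ge2$ there is an anonymous, strictly proper, Borel contract function with rewards in $[0,1]$ that is free of randomized arbitrage. For $n=2$ it has the further property that every lottery that changes the multiset of reports with positive probability has negative gain under some outcome.
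\end{theorem}

We treat two outcomes here. The general case is a sum of binary contract functions and is deferred to the appendix.

With two outcomes, a report is a number in $[0,1]$, the probability of the first outcome. We identify a reward vector with the affine function $f$ whose value $f[b]$ is the expected reward under belief $b$. The two payments are then $f[1]$ and $f[0]$, and we measure $f$ by $\max_{b\in[0,1]}\abs{f[b]}$. Let $\ell_\tau[b]=b-\tau$. This is a unit bet on the first outcome, bought at price $\tau$.

To see the idea, suppose that we only want to learn which experts' beliefs exceed a threshold $\tau$. Let $N$ be the number of reports above $\tau$, and let $N_{-i}$ be the same count without expert $i$. Choose a price $\pi<\tau$ and small, rapidly increasing weights $a_0,a_1,\dots>0$, and pay expert $i$
\[N_{-i}\,\ell_\pi+(a_0+\dots+a_{N-1})\,\ell_\tau.\]
An expert who crosses $\tau$ buys a small bet at price $\tau$, which gives the right individual incentive. The crossing also hands everyone else a large bet at price $\pi$. For a coalition, then, successive crossings are bets at increasing prices just above $\pi$. Each value of $N$ is optimal for the beliefs between two consecutive prices.

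There is slack in this argument, and we use it to insert further thresholds at smaller and smaller scales. The complication is that the next price $\pi$ must depend on the earlier counts, so each expert can influence it. We will rescale the bets so that this influence does not disturb properness.

\paragraph{Schemes}
A finite set $\Theta\subset(0,1)$ of thresholds cuts $[0,1]$ into intervals, which we call \emph{$\Theta$-cells}. Each threshold belongs to the cell on its left. The \emph{$\Theta$-histogram} of a profile lists the number of reports in each cell. Arguments $\theta^-$ and $\theta^+$ denote one-sided limits, and $\by$ ranges over $[0,1]^{m-1}$.

\begin{defin}
A \emph{$\Theta$-scheme} $(R,\pi)$ consists of an anonymous contract function $\Pi_i(\bP)=R(p_i;p_{-i})$ and a symmetric function $\pi:[0,1]^m\to(0,1)$. Both must depend only on the $\Theta$-cells of their arguments, and they must satisfy the following.
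\begin{enumerate}[label=(S\arabic*)]
\item For all $\theta\in\Theta$ and all $\by$, we have $R(\theta^+;\by)-R(\theta^-;\by)=w(\theta,\by)\,\ell_\theta$ for some $w(\theta,\by)>0$.
\item For all $\theta\in\Theta$ and all $\by$, the numbers $\theta-\pi(\theta^-,\by)$ and $\theta-\pi(\theta^+,\by)$ are nonzero and have the same sign.
\item If $\abs{C}\ge2$ and $\bQ$ is a $C$-deviation from $\bP$ with a different $\Theta$-histogram, then $\Pi_C(\bQ)[\pi(\bP)]<\Pi_C(\bP)[\pi(\bP)]$.
\end{enumerate}
\end{defin}

Condition (S1) gives properness, and (S3) makes $\pi(\bP)$ a supporting belief. Condition (S2) will keep the rescaling factors positive. Since there are finitely many cells, only finitely many distinct inequalities are involved. By anonymity, a $C$-deviation that preserves the histogram does not change $\Pi_C$.

\begin{lemma}\label{lem:refine}
Let $(R,\pi)$ be a $\Theta$-scheme, let $\eta>0$, and let $\tau\in(0,1)$ be neither in $\Theta$ nor a value of $\pi$. Then there is a $(\Theta\cup\{\tau\})$-scheme $(R',\pi')$ with $R'$ uniformly within $\eta$ of $R$, and $\pi'$ uniformly within $\eta$ of $\pi$.
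\end{lemma}

\begin{proof}
Let $I$ be the $\Theta$-cell containing $\tau$. For any tuple of reports, let $N(\cdot)$ count the entries greater than $\tau$. Let $\sigma(\bP)\in\{-1,1\}$ be the sign of $\tau-\pi(\bP)$. For parameters $K>1$ and $\delta\ge0$ to be chosen, and for real $r$, put
\[a_r(\bP)=\delta K^{2r\sigma(\bP)},\qquad L_r(\bP)=\ell_{\pi(\bP)}+a_r(\bP)\,\ell_\tau.\]
These depend on $\bP$ only through its $\Theta$-histogram. Define $\pi'(\bP)$ to be the root of $L_{N(\bP)-1/2}(\bP)$, so that
\begin{equation}\label{eq:newprice}
\pi'(\bP)-\pi(\bP)=a_{N(\bP)-1/2}(\bP)\,\bigl(\tau-\pi'(\bP)\bigr).
\end{equation}
Then $\pi'(\bP)$ lies between $\pi(\bP)$ and $\tau$, and $\tau-\pi'(\bP)$ has sign $\sigma(\bP)$. Since $\sigma(\tau^-,\by)=\sigma(\tau^+,\by)$, the function $\pi'$ satisfies (S2) at $\tau$.

\medskip\noindent\textbf{Step 1: Rescaling the bets.}
For each integer $0\le r\le m-2$, we define multipliers $M_r(x;\by)$ that are constant in $x$ on each $\Theta$-cell. Set $M_r(x;\by)=1$ for $x\in I$. Extend outward from $I$, one cell at a time, by
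\begin{equation}\label{eq:mult}
\frac{M_r(\theta^+;\by)}{M_r(\theta^-;\by)}=\frac{L_s(\theta^-,\by)[\theta]}{L_s(\theta^+,\by)[\theta]},\qquad\text{where }\theta\in\Theta\text{ and }s=r+\ind{\theta>\tau}.
\end{equation}
The multipliers depend on $\by$ only through its $\Theta$-histogram.

At $\delta=0$, the right side of Equation~\ref{eq:mult} is $(\theta-\pi(\theta^-,\by))/(\theta-\pi(\theta^+,\by))$. This is positive by (S2) and does not involve $K$. So at $\delta=0$ the multipliers take finitely many positive values, none of which depends on $K$. Let $2\mu_0$ be the least of them, and fix $K>1+1/\mu_0$.

As $\delta\to0$, the multipliers tend to their values at $\delta=0$, and $\pi'\to\pi$ uniformly. We can therefore fix $\delta>0$ so small that:
\begin{itemize}
\item all multipliers are well defined and at least $\mu_0$;
\item $\pi'$ is within $\eta$ of $\pi$ and satisfies (S2) at every $\theta\in\Theta$;
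\item condition (S3) for $R$ and $\Theta$ still holds with $\pi'$ in place of $\pi$.
\end{itemize}

\noindent\textbf{Step 2: The new contract function.}
Define
\begin{align*}
E_r(x;\by)&=M_r(x;\by)\,L_{r+\ind{x>\tau}}(x,\by),\\
T(x;\by)&=\ind{x>\tau}\,a_0(\tau,\by)\,\ell_\tau+\sum_{r=0}^{N(\by)-1}E_r(x;\by),
\end{align*}
and let $R'=R+\gamma T$ for a small $\gamma>0$. Both $R'$ and $\pi'$ have the required symmetry and depend only on $(\Theta\cup\{\tau\})$-cells.

We check (S1). Let $\theta\in\Theta$. By Equation~\ref{eq:mult}, the affine function $E_r(\theta^+;\by)-E_r(\theta^-;\by)$ vanishes at $\theta$, so it is a multiple of $\ell_\theta$. The first term of $T$ does not jump at $\theta$. Hence the jump of $R'$ at $\theta$ is a multiple of $\ell_\theta$, and its coefficient is positive for small $\gamma$.

At $\tau$, the multipliers equal $1$ on both sides, and $L_{r+1}-L_r=(a_{r+1}-a_r)\ell_\tau$. The sum telescopes:
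\begin{equation}\label{eq:ownjump}
T(\tau^+;\by)-T(\tau^-;\by)=a_{N(\by)}(\tau,\by)\,\ell_\tau.
\end{equation}
Since $R$ does not jump at $\tau$, condition (S1) holds there too.

\medskip\noindent\textbf{Step 3: Coalitions.}
Fix a profile $\bP$ and a coalition $C$ with $\abs{C}\ge2$. Write $T_C(\bZ)=\sum_{i\in C}T(z_i;z_{-i})$.

\begin{claim}\label{claim:step}
Let $\bZ$ have the same $\Theta$-histogram as $\bP$, and let $r=N(\bZ)$. Obtain $\bZ'$ from $\bZ$ by moving the report of some $k\in C$ from $I\cap[0,\tau]$ to $I\cap(\tau,1]$. Then $\bigl(T_C(\bZ')-T_C(\bZ)\bigr)[\pi'(\bP)]$ is positive if $r<N(\bP)$ and negative if $r\ge N(\bP)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:step}]
The quantities $\pi$, $\sigma$, $a_s$ and $L_s$ are the same at $\bP$, $\bZ$ and $\bZ'$, so we omit their arguments. By Equation~\ref{eq:ownjump}, the term of expert $k$ changes by $a_r\ell_\tau$.

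Now let $i\ne k$. No report changes its $\Theta$-cell, so the only change in $T(z_i;z_{-i})$ is one additional summand. Its index is $N(z_{-i})=r-\ind{z_i>\tau}$. By the definition of $E$, this summand is a multiplier times $L_r$, whichever side of $\tau$ the report $z_i$ is on. Let $\mu$ be the sum of these multipliers over $i\in C\setminus\{k\}$. Since $\abs{C}\ge2$, we have $\mu\ge\mu_0$, and
\[T_C(\bZ')-T_C(\bZ)=\mu L_r+a_r\ell_\tau=\mu\Bigl(\ell_\pi+\bigl(1+\tfrac1\mu\bigr)a_r\ell_\tau\Bigr).\]
By Equation~\ref{eq:newprice}, the value of this function at $\pi'(\bP)$ is
\[\mu\,a_r\,\bigl(\tau-\pi'(\bP)\bigr)\Bigl(K^{\sigma d}-\bigl(1+\tfrac1\mu\bigr)\Bigr),\qquad\text{where }d=2N(\bP)-2r-1.\]
The integer $d$ is odd, hence nonzero, and $1<1+1/\mu<K$. So the last factor has the sign of $\sigma d$. The factor $\tau-\pi'(\bP)$ has sign $\sigma$. The product therefore has the sign of $d$, as claimed.
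\end{proof}

To verify (S3), let $\bQ$ be a $C$-deviation from $\bP$ with a different $(\Theta\cup\{\tau\})$-histogram. If the $\Theta$-histograms already differ, then the required inequality holds at $\gamma=0$ by our choice of $\delta$. It therefore holds for all small $\gamma$.

Otherwise, $R$ gives the coalition the same total at $\bQ$ as at $\bP$, and $N(\bQ)\ne N(\bP)$. We can reach the $(\Theta\cup\{\tau\})$-histogram of $\bQ$ from $\bP$ by moving $\abs{N(\bQ)-N(\bP)}$ members of $C$ across $\tau$ within $I$, one at a time and all in the same direction. An upward move is a step of Claim~\ref{claim:step} with $r\ge N(\bP)$. A downward move reverses a step with $r<N(\bP)$. In both cases every move strictly lowers $T_C(\cdot)[\pi'(\bP)]$, so the required inequality holds for every $\gamma>0$.

We have placed finitely many smallness conditions on $\gamma$. Choose $\gamma$ to satisfy them all and to keep $R'$ within $\eta$ of $R$.
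\end{proof}

We now pass to a dense set of thresholds. The control on the location of $\pi$ in the next statement is what allows the extension to more outcomes.

\begin{prop}\label{prop:binary}
Let $\rho_0>0$ and $[b_0-\rho_0,b_0+\rho_0]\subset(0,1)$. For two outcomes, there are a bounded, Borel, anonymous, strictly proper contract function $\Pi$ and a function $\pi:[0,1]^m\to[b_0-\rho_0,b_0+\rho_0]$ such that
\[\Pi_C(\bQ)[\pi(\bP)]<\Pi_C(\bP)[\pi(\bP)]\]
whenever $\abs{C}\ge2$ and $\bQ$ is a $C$-deviation from $\bP$ with a different multiset of reports.
\end{prop}

\begin{proof}
Let $(R,\pi)$ be any $\Theta$-scheme. By (S1), an expert who believes $x$ and reports $x'$ has loss
\[\bigl(R(x;\by)-R(x';\by)\bigr)[x]=\sum_\theta w(\theta,\by)\abs{x-\theta},\]
where the sum is over the thresholds that separate the cells of $x$ and $x'$. If at least two thresholds lie strictly between $x$ and $x'$, this is at least the smallest weight times the smallest gap between thresholds. The inequalities in (S3) also hold with a uniform margin. So the scheme has a \emph{safe radius} $\rho>0$, in the following sense. Every pair $(\tilde R,\tilde\pi)$ within uniform distance $\rho$ of $(R,\pi)$, whether or not it is constant on cells, satisfies:
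\begin{enumerate}[label=(\roman*)]
\item the loss is positive whenever at least two thresholds of $\Theta$ lie strictly between the belief and the report;
\item the inequality in (S3) holds whenever the $\Theta$-histograms differ.
\end{enumerate}

Start with $\Theta_0=\emptyset$, $R_0=0$ and $\pi_0\equiv b_0$. All conditions are vacuous, so this is a scheme and $\rho_0$ is a safe radius for it. List the nonempty open subintervals of $(0,1)$ with rational endpoints as $J_1,J_2,\dots$. At stage $t\ge1$, choose $\tau_t\in J_t$ outside $\Theta_{t-1}$ and outside the finite range of $\pi_{t-1}$. Lemma~\ref{lem:refine} with $\eta=\rho_{t-1}/2$ gives a scheme $(R_t,\pi_t)$ for $\Theta_t=\Theta_{t-1}\cup\{\tau_t\}$. Choose a safe radius $\rho_t\le\rho_{t-1}/2$ for it.

The schemes converge uniformly to a pair $(R,\pi)$ that is within $\sum_{s\ge t}\rho_s/2\le\rho_t$ of $(R_t,\pi_t)$ for every $t\ge0$. The limit is bounded, Borel and anonymous, and $\abs{\pi-b_0}\le\rho_0$. It satisfies (i) and (ii) for every $\Theta_t$.

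The thresholds are dense. So any two distinct numbers eventually have two thresholds strictly between them, and (i) gives strict properness. Likewise, any two distinct multisets of reports eventually have different histograms, and (ii) gives the displayed inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $n=2$]
Apply Proposition~\ref{prop:binary} with $b_0=1/2$ and $\rho_0=1/4$. A $C$-deviation that preserves the multiset of reports does not change $\Pi_C$. Hence $\pi(\bP)$ supports every coalition of size at least two at $\bP$, and Lemma~\ref{lem:support}(b) applies.

Now consider a lottery that changes the multiset with positive probability. Average its gains over the outcomes, using the belief $\pi(\bP)$ if $\abs{C}\ge2$ and the belief $p_i$ if $C=\{i\}$. The average is negative, so some gain is negative. Finally, a positive affine transformation brings the rewards into $[0,1]$ and preserves all of these properties.
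\end{proof}

\begin{remark}
No continuous contract function has the further property in Theorem~\ref{thm:main}, for any $m\ge2$. Fix all reports but the first two. If $\Pi$ is continuous, the slope of $\Pi_{\{1,2\}}(\bP)$ is a continuous real function on the planar region $p_1<p_2$, so it takes some value twice. The pair's rewards at two such profiles differ by a constant. Moving between them in the appropriate direction changes the multiset of reports and has nonnegative gain under both outcomes.
\end{remark}

\section{An Impossibility Result for Smooth Contract Functions}\label{sec:smooth}
One might hope to repair Equation~\ref{eq:nr} with a better formula. The next theorem rules out every repair that keeps its anonymity, smoothness and strong properness. By \emph{twice continuously differentiable} we mean that $\Pi$ has a $C^2$ extension to a neighborhood of $(\Delta_n)^m$ in its affine hull.

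\begin{theorem}\label{thm:smooth}
Let $m\ge n+2$, and let $\Pi$ be anonymous, strongly proper and twice continuously differentiable. Then at some profile, a coalition of at most $n+2$ experts has a finitely supported lottery whose gain is positive under every outcome.
\end{theorem}

The proof looks near a unanimous profile. To keep a pair from gaining by averaging its reports, the contract function must pass an expert's second-order loss on to their partner. In a larger coalition every partner receives this amount, so the loss is refunded more than once. To make this precise, we need the individual, the pair and the larger coalition to measure losses with the same belief. We find such a belief using Kakutani's theorem \cite{kakutani41}: a correspondence $\Gamma$ from $\Delta_n$ to itself with a closed graph and nonempty convex values has a point $\bp\in\Gamma(\bp)$.

\begin{proof}
Suppose not. By Lemma~\ref{lem:support}(a), every coalition of size at most $n+2$ has a supporting belief at every profile.

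Write $\Pi_i(\bP)=R(\bp_i;\bp_{-i})\in\RR^n$, and let $\Pi$ be $\kappa$-strongly proper. Let $V=\{\bu\in\RR^n:\sum_ju_j=0\}$, and fix a unit vector $\bv\in V$. Let $D_1$ and $D_2$ denote differentiation in the first and second arguments of $R$. For $\bp\in\Delta_n$, define the following, with all derivatives taken at the unanimous profile $(\bp;\bp,\dots,\bp)$:
\[A=D_1R,\qquad B=D_2R,\qquad \br_{kl}=D_kD_lR(\bv,\bv)\quad(k,l\in\{1,2\}).\]
Thus $A$ and $B$ are linear maps $V\to\RR^n$, and $\br_{kl}\in\RR^n$. All depend continuously on $\bp$.

\medskip\noindent\textbf{Step 1: One expert.}
For $\bp$ in the relative interior of $\Delta_n$, properness gives
\[\ip{\bp}{D_1R(\bp;\by)\bu}=0\qquad\text{for all $\bu\in V$ and all reports $\by$ of the others.}\]
Differentiating in the first entry of $\by$ gives $\ip{\bp}{\br_{12}}=0$. Differentiating in $\bp$ along $\bu$, with $\by$ fixed, gives $\ip{\bu}{A\bu}=-\ip{\bp}{D_1D_1R(\bu,\bu)}$. By strong properness this is at least $2\kappa\norm{\bu}^2$.

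These relations extend to all $\bp\in\Delta_n$ by continuity. In particular $A$ is injective, and its range lies in $\bp^\perp$, which has the same dimension as $V$. So for all $\bp\in\Delta_n$,
\begin{equation}\label{eq:single}
A:V\to\bp^\perp\text{ is an isomorphism},\qquad\ip{\bp}{\br_{12}}=0,\qquad\ip{\bp}{\br_{11}}\le-2\kappa.
\end{equation}

\noindent\textbf{Step 2: Larger coalitions.}
Let $\lambda\in\{2,\dots,n+1\}$. For interior $\bp$, take a belief $\bb$ that supports a coalition of size $\lambda+1$ at the unanimous profile. Vary the report of one member. By anonymity, the first- and second-order conditions for a maximum read
\begin{equation}\label{eq:large}
\bb\perp\range(A+\lambda B),\qquad\ip{\bb}{\br_{11}+\lambda\br_{22}}\le0.
\end{equation}
These conditions are closed in $(\bp,\bb)$, and $\Delta_n$ is compact. So for every $\bp\in\Delta_n$, some $\bb\in\Delta_n$ satisfies them.

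\medskip\noindent\textbf{Step 3: Pairs.}
Let $\bw=\br_{11}-2\br_{12}+\br_{22}$, and define
\[\Gamma(\bp)=\{\bb\in\Delta_n:\ \bb\perp\range(A+B)\text{ and }\ip{\bb}{\bw}\ge0\}.\]
This correspondence has a closed graph and convex values. We show that its values are nonempty.

For interior $\bp$ and small $t>0$, let $\bP_t=(\bp+t\bv,\bp-t\bv,\bp,\dots,\bp)$. The first-order terms cancel in the Taylor expansion of the pair's total reward, which gives
\[\Pi_{\{1,2\}}(\bP_t)-\Pi_{\{1,2\}}(\bP_0)=t^2\bw+o(t^2).\]
Let $\bb_t$ support $\{1,2\}$ at $\bP_t$. Since the pair can deviate to $\bP_0$, we have $\ip{\bb_t}{\bw}\ge-o(1)$. By the first-order condition, $\bb_t$ is orthogonal to the range of the derivative of $\Pi_{\{1,2\}}$ in the first report at $\bP_t$. That derivative tends to $A+B$. So any limit point of $\bb_t$ as $t\to0$ lies in $\Gamma(\bp)$. Nonemptiness at boundary points follows from compactness and the closed graph.

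\medskip\noindent\textbf{Step 4: The fixed point.}
By Kakutani's theorem there is a point $\bp\in\Gamma(\bp)$. From now on we work at this $\bp$. Since $\ip{\bp}{\bw}\ge0$ and $\ip{\bp}{\br_{12}}=0$, we have $\ip{\bp}{\br_{11}+\br_{22}}\ge0$.

Both $A$ and $A+B$ map into $\bp^\perp$, so $B$ does too. The polynomial $\lambda\mapsto\det(\mathrm{id}_V+\lambda A^{-1}B)$ has degree at most $n-1$ and equals $1$ at $\lambda=0$. So one of the $n$ numbers $\lambda\in\{2,\dots,n+1\}$ is not a root. For this $\lambda$ the range of $A+\lambda B$ is all of $\bp^\perp$, and the belief $\bb$ in Equation~\ref{eq:large} must be $\bp$ itself. Using Equation~\ref{eq:single}, we obtain
\[0\ge\ip{\bp}{\br_{11}+\lambda\br_{22}}=\lambda\ip{\bp}{\br_{11}+\br_{22}}-(\lambda-1)\ip{\bp}{\br_{11}}\ge2\kappa(\lambda-1)>0,\]
a contradiction.
\end{proof}

\section{A Smooth Contract Function for Restricted Reports}\label{sec:restricted}
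The fixed point argument needs every supporting belief to be an allowed report. If extreme reports are forbidden, we can try to place all of the supporting beliefs in the forbidden region. In this section the experts' beliefs, reports and deviations all lie in $\Delta_n^\epsilon=\{\bp\in\Delta_n:p_j\ge\epsilon\text{ for all }j\}$, while supporting beliefs range over $\Delta_n$. Lemma~\ref{lem:support} holds in this setting with the same proof.

This restriction does not rescue Equation~\ref{eq:nr}. By the proof of Proposition~\ref{prop:attack}, three experts gain from any mean-zero noise in the sum of their reports, however small.

\begin{theorem}\label{thm:restricted}
Let $m,n\ge2$ and $0<\epsilon<1/n$. For reports in $\Delta_n^\epsilon$, there is an anonymous, real-analytic, $1$-strongly proper contract function that is free of randomized arbitrage and whose rewards have absolute value at most $131\,m^2n/\epsilon^2$.
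\end{theorem}

Again we treat two outcomes here and leave the rest to the appendix. We use the binary notation of Section~\ref{sec:main} and allow any reports $p_i\in[\epsilon,1]$. Put
\[z(b)=\frac{2b}{\epsilon}-1,\qquad u_i=\frac1{z(p_i)}\in\Bigl[\frac\epsilon2,1\Bigr],\qquad U=\sum_{i=1}^mu_i,\]
and define
\begin{equation}\label{eq:explicit}
\Pi_i(\bP)[b]=e^{-U/m}\bigl((m+u_i)z(b)-1\bigr)+3(U-u_i)z(b).
\end{equation}
The first term rewards honesty, and it makes a coalition's total concave under beliefs below $\epsilon/2$. The second term does not depend on expert $i$'s report. It forces the supporting belief below $\epsilon/2$.

\begin{prop}\label{prop:explicit}
The contract function in Equation~\ref{eq:explicit} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item An expert who believes $b\in[\epsilon,1]$ and reports $x\in[\epsilon,1]$ has loss at least $\frac{\epsilon}{4em}(b-x)^2$.
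\item At every profile, every coalition of size at least two is supported by a belief in $(0,\epsilon/2)$.
\item The rewards satisfy $\abs{\Pi_i(\bP)[1]}\le8m/\epsilon$ and $\abs{\Pi_i(\bP)[0]}\le4m$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The derivative of $\Pi_i(\bP)[b]$ in $u_i$, with the other reports fixed, is $e^{-U/m}(1-u_iz(b))/m$. We also have $1-u_iz(b)=\frac2\epsilon u_i(p_i-b)$ and $du_i/dp_i=-\frac2\epsilon u_i^2$. Hence
\[\frac{\partial}{\partial p_i}\Pi_i(\bP)[b]=\frac{4u_i^3e^{-U/m}}{m\epsilon^2}\,(b-p_i).\]
Since $u_i\ge\epsilon/2$ and $U\le m$, the coefficient of $b-p_i$ is at least $\epsilon/(2em)$. Integrating from $x$ to $b$ gives the bound.

(b) Let $c=\abs{C}\ge2$ and $s=\sum_{i\in C}u_i$, and hold $t=U-s$ fixed. Writing $z$ for $z(b)$, the coalition's expected total reward is
\[\phi(s,z)=e^{-(s+t)/m}\bigl((cm+s)z-c\bigr)+3\bigl((c-1)s+ct\bigr)z.\]
It depends on the members' reports only through $s$, and
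\begin{align*}
\frac{\partial\phi}{\partial s}&=e^{-(s+t)/m}\Bigl(\frac cm-\Bigl(c-1+\frac sm\Bigr)z\Bigr)+3(c-1)z,\\
\frac{\partial^2\phi}{\partial s^2}&=\frac{e^{-(s+t)/m}}{m^2}\Bigl(\bigl((c-2)m+s\bigr)z-c\Bigr).
\end{align*}
So for every $z\le0$, the function $\phi(\cdot,z)$ is concave on $s\ge0$.

Let $s_0\in(0,m]$ be the value of $s$ at the given profile. At $(s_0,0)$ the first derivative is positive. At $(s_0,-1)$ it is strictly less than $(c+1)-3(c-1)\le0$. Hence it vanishes at $(s_0,z^*)$ for some $z^*\in(-1,0)$. By concavity, $s_0$ maximizes $\phi(\cdot,z^*)$. The belief $b=\epsilon(1+z^*)/2\in(0,\epsilon/2)$ therefore supports $C$.

(c) We have $\abs{\Pi_i(\bP)[b]}\le(4m-2)\abs{z(b)}+1$, where $z(0)=-1$ and $0<z(1)<2/\epsilon$.
\end{proof}

\section{Future Directions in Randomized Arbitrage}
Theorem~\ref{thm:main} settles existence, but the weights in its construction shrink very quickly, and we have no useful lower bound on the cost of a small misreport. Theorem~\ref{thm:smooth} excludes strong properness only for contract functions that are anonymous and smooth. We do not know whether these two assumptions are needed.

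\begin{question}
For a binary event with unrestricted reports and sufficiently many experts, does every strongly proper contract function admit randomized arbitrage? Does every continuous strictly proper one?
\end{question}

It would also be interesting to determine the best dependence on $\epsilon$ in Theorem~\ref{thm:restricted}. Finally, our supporting beliefs need not be close to the beliefs of a coalition's members, so our constructions do not answer the question about expected arbitrage posed in \cite{nr22}.

\appendix
\section{Details Omitted from Sections~\ref{sec:prelims}, \ref{sec:main} and~\ref{sec:restricted}}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
(a) The gain vectors of the finitely supported lotteries for $C$ at $\bP$ form a convex set $G\subseteq\RR^n$. Suppose that $G$ misses the open positive orthant. By the separating hyperplane theorem, there is a nonzero $\bb$ with $\ip{\bb}{\mathbf g}\le\ip{\bb}{\mathbf h}$ for all $\mathbf g\in G$ and all $\mathbf h$ in that orthant. The right side is bounded below, so $\bb\ge0$. Letting $\mathbf h\to0$ gives $\ip{\bb}{\mathbf g}\le0$ on $G$. After normalization, $\bb$ supports $C$ at $\bP$.

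(b) Suppose that a lottery for $C$ at $\bP$ has a nonnegative, nonzero gain vector $\mathbf g$. If $\abs{C}\ge2$, take a supporting belief $\bb$ with positive coordinates. Then $\ip{\bb}{\mathbf g}>0$, which contradicts the definition of support. If $C=\{i\}$, then $\ip{\bp_i}{\mathbf g}\ge0$. By strict properness the lottery reports $\bp_i$ almost surely, so $\mathbf g=0$, again a contradiction.
\end{proof}

Both constructions extend to $n$ outcomes in the same way. Let $\Phi$ be an anonymous binary contract function. For a profile $\bP$ on $n$ outcomes, let $\bP^{(k)}=(p_{1,k},\dots,p_{m,k})$ be the reported probabilities of outcome $k$. Define the anonymous contract function
\begin{equation}\label{eq:sum}
\Pi_i(\bP;j)=\sum_{k=1}^{n-1}\Phi_i(\bP^{(k)})[\ind{j=k}].
\end{equation}
For every $\bb\in\Delta_n$,
\[\ip{\bb}{\Pi_i(\bP)}=\sum_{k=1}^{n-1}\Phi_i(\bP^{(k)})[b_k].\]
This identity has two consequences.
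\begin{enumerate}[label=(F\arabic*)]
\item An expert's loss under $\Pi$ is the sum of their losses under $\Phi$ in the first $n-1$ coordinates.
\item Suppose that for each $k<n$, a belief $b_k>0$ supports $C$ at $\bP^{(k)}$ under $\Phi$, and that $\sum_{k<n}b_k<1$. Then $(b_1,\dots,b_{n-1},1-\sum_{k<n}b_k)$ has positive coordinates and supports $C$ at $\bP$ under $\Pi$. This holds because a $C$-deviation from $\bP$ induces a $C$-deviation from each $\bP^{(k)}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main} for general $n$]
Take $\Phi$ from Proposition~\ref{prop:binary} with $b_0=1/n$ and $\rho_0=1/n^2$, and define $\Pi$ by Equation~\ref{eq:sum}. It is bounded and Borel. Distinct distributions differ in one of their first $n-1$ coordinates, so $\Pi$ is strictly proper by (F1).

The beliefs $b_k=\pi(\bP^{(k)})$ are positive, and their sum is at most $(n-1)(1/n+1/n^2)=1-1/n^2$. By (F2) and Lemma~\ref{lem:support}(b), $\Pi$ is free of randomized arbitrage. A positive affine transformation brings its rewards into $[0,1]$.
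\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restricted}]
Take $\Phi$ from Equation~\ref{eq:explicit} and define $\Pi$ by Equation~\ref{eq:sum}. It is real-analytic. By the Cauchy--Schwarz inequality, $(p_n-q_n)^2\le(n-1)\sum_{k<n}(p_k-q_k)^2$ for $\bp,\bq\in\Delta_n$. So by (F1) and Proposition~\ref{prop:explicit}(a), the loss from reporting $\bq$ with belief $\bp$ is at least
\[\frac{\epsilon}{4em}\sum_{k<n}(p_k-q_k)^2\ge\frac{\epsilon}{4emn}\norm{\bp-\bq}^2.\]
The beliefs given by Proposition~\ref{prop:explicit}(b) are positive and sum to less than $(n-1)\epsilon/2<1$. By (F2) and Lemma~\ref{lem:support}(b), $\Pi$ is free of randomized arbitrage.

At most one summand in Equation~\ref{eq:sum} is evaluated at $1$. By Proposition~\ref{prop:explicit}(c), every reward therefore has absolute value at most $8m/\epsilon+4mn\le12m/\epsilon$. Multiplying $\Pi$ by $4emn/\epsilon$ makes it $1$-strongly proper, with rewards of absolute value at most $48e\,m^2n/\epsilon^2\le131\,m^2n/\epsilon^2$.
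\end{proof}
\end{document}
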